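# How Many Designs Does an Instance-optimal Contextual Bandit Experiment Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stochastic contextual bandit with $K$ actions and policy class $\Pi$, Li, Ratliff, Nassif, Jamieson and Jain showed that about $\rho_{\Pi,\epsilon}\log(|\Pi|/\delta)$ samples suffice to find an $\epsilon$-good policy, where $\rho_{\Pi,\epsilon}$ is the value of an experimental design problem. Their algorithms deploy a new sampling design at each of $\log(1/\epsilon)$ accuracy scales, whereas a single uniform design loses a factor of order $K$. We determine what lies in between. When the sampling budget is given, the worst-case factor lost with $B$ designs is $\Theta(K/B)$ for $B\le K^{0.99}$, and it is $K/B$ up to powers of $\log K$ for all $B\le K$. This factor does not depend on the accuracy, the gaps or the size of the class. When no budget is given, beating uniform sampling by a large constant can require nearly $\log(1/\epsilon)$ designs. As a by-product, we replace the factor $\log(1/\epsilon)$ in the known PAC bound by $\log^2K$.

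## 1 Introduction

We study policy identification in stochastic contextual bandits. Contexts are drawn independently from a distribution $\nu$ on a countable set $\mathcal C$. After seeing $c_t$, the learner picks $a_t$ from a set $\mathcal A$ of $K\ge2$ actions and observes a reward $r_t\in[0,1]$ with mean $r(c_t,a_t)$. A policy $\pi:\mathcal C\to\mathcal A$ has value $V(\pi)=\mathbb E_{c\sim\nu}[r(c,\pi(c))]$. Let $\pi_*$ be a best policy in a finite class $\Pi$, and write $\Delta(\pi)=V(\pi_*)-V(\pi)$. The learner seeks an *$\epsilon$-good* policy, meaning a $\pi\in\Pi$ with $\Delta(\pi)\le\epsilon$. Nothing is assumed about how $r$ relates to $\Pi$.

Li et al. [1] expressed the difficulty of an instance through the best *design*, a rule that assigns a distribution over actions to every context. The best design depends on the unknown gaps, so their algorithms compute and deploy a new one each time the accuracy doubles. Yet no design reduces the variance of a comparison by more than a factor $K/2$ relative to uniform sampling. An unbounded number of designs is therefore spent on recovering a bounded factor. This suggests a question:

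> *How much of the factor $K$ can be recovered with $B$ designs?*

Multi-armed bandits suggest that the loss should decay like $K^{1/B}$. We show that with contexts it decays only like $K/B$. We also show that this rate is always attainable, although the gaps may span far more than $B$ scales, each with its own best design.

### 1.1 Related work

**Instance-dependent policy identification.** The algorithms of [1] build on phased elimination for linear bandits [2]. They use $O(\rho_{\Pi,\epsilon}\log(|\Pi|\log(1/\Delta_\epsilon)/\delta)\log(1/\Delta_\epsilon))$ samples and $O(\log(1/\Delta_\epsilon))$ designs, where $\Delta_\epsilon$ is the larger of $\epsilon$ and the smallest gap. For Gaussian noise, [1] also proves the lower bound $\rho_{\Pi,0}\log(1/2.4\delta)$. Krishnamurthy et al. [3] give instance-dependent simple regret bounds of a different form, using one design per doubling epoch. We know of no earlier guarantee of order $o(K)\rho_{\Pi,\epsilon}\log(|\Pi|/\delta)$, for general classes, whose number of designs depends on $K$ alone.

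**Rounds in best-arm identification.** Without contexts, sequential halving [4] uses about $\log_2K$ designs and loses a logarithmic factor. Tao, Zhang and Zhou [5], working in a collaborative model, prove trade-offs in which the loss decays like a $B$-th root. They also separate the fixed-budget problem from the fixed-confidence problem, and that separation is the closest predecessor of our Theorem 2.7. See [6, 7] for further bounds on batches. These works limit how often the learner looks at the data. Our lower bounds let it look after every round and charge only for changes of design.

**Minimax guarantees with little adaptivity.** Zanette et al. [8] use a single non-reactive sampling rule for linear contextual bandits. Maiti, Xu and Jamieson [9] compare adaptive and non-adaptive minimax rates for linear bandits. Those benchmarks are worst-case over the gaps, while ours depends on them.

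**Techniques.** Our first lower bound is a statistical form of pointer chasing [10]. The algorithm borrows hierarchies of nets from nearest-neighbor search [11] and telescoping ratios of ball sizes from metric embeddings [12]. Its schedule and checkpoints are in the spirit of universal restarts [13] and noisy search with backtracking [14].

### 1.2 Contributions

1. We construct instances on which any experiment with $B$ designs needs $\Omega(K/B)$ times $\rho_{\Pi,\epsilon}\log(1/\delta)$ samples (Theorem 2.3).
2. We give an algorithm that matches this factor for every policy class, with batch lengths fixed in advance (Theorem 2.4). It also yields a PAC bound with $\log^2K$ in place of $\log(1/\Delta_\epsilon)$ (Corollary 2.6).
3. We show that the trade-off requires a known budget. Without one, no number of designs that depends only on $K$ improves the order of uniform sampling (Theorem 2.7).

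## 2 Problem statement and main results

As in the elimination algorithm of [1], the learner knows $\nu$. We identify policies that agree $\nu$-almost everywhere and assume $|\Pi|\ge2$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

**Definition 2.1.** A *design* is a family $p=(p_c)_{c\in\mathcal C}$ of distributions on $\mathcal A$. Before round $t$, an algorithm chooses a design $p_t$ using the past and its own randomness. It then plays $a_t\sim p_{t,c_t}$. Its *number of designs* is one plus the number of rounds with $p_t\ne p_{t-1}$. It has *budget* $T$ if it always stops within $T$ rounds.

The complexity measure of [1] is

$$
\rho_{\Pi,\epsilon}=\min_p\max_{\pi\ne\pi_*}\frac{v_p(\pi,\pi_*)}{(\Delta(\pi)\vee\epsilon)^2},\qquad
v_p(\pi,\pi')=\mathbb E_{c\sim\nu}\Big[\Big(\frac1{p_{c,\pi(c)}}+\frac1{p_{c,\pi'(c)}}\Big)\mathbf 1\{\pi(c)\ne\pi'(c)\}\Big].
$$

To avoid rounding terms, write $\rho_\epsilon=\rho_{\Pi,\epsilon}\vee1$. Note that $\rho_\epsilon\le2K/\epsilon^2$, and that $\rho_{\epsilon/t}\le t^2\rho_\epsilon$ for $t\ge1$.

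**Definition 2.2 (Price of $B$ designs).** Let $\mathsf P(K,B)$ be the infimum of the numbers $a$ with the following property. For every $(\Pi,\nu)$ with $K$ actions and every $\epsilon,\delta,T$, some algorithm with budget $T$ and at most $B$ designs returns an $\epsilon$-good policy with probability at least $1-\delta$ on every instance satisfying $a\rho_\epsilon\log(|\Pi|/\delta)\le T$.

We start with what is impossible.

**Theorem 2.3 (Lower bound).** *Fix $K\ge4$ and $B\ge1$. There are $\nu$, $\epsilon$, $\bar\rho$, a class with $|\Pi|\le K^{B+1}$, and a family of Bernoulli instances with $\rho_\epsilon\le\bar\rho$ such that the following holds for every $\delta<1/4$. If an algorithm with budget $T$ and at most $B$ designs returns an $\epsilon$-good policy with probability at least $1-\delta$ on each instance, then*

$$T\ge\frac{K}{1200B}\,\bar\rho\,\log\frac1{4\delta}.$$

In these instances, contexts come in groups of rapidly decreasing probability. The best behavior on one group determines which two actions matter on the next.

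**Theorem 2.4 (Upper bound).** *There is an absolute constant $C\ge2$ and an algorithm with inputs $T$, $\delta$ and $\alpha\in[2,K]$ that has budget $T$ and uses at most $C(K/\alpha)\log_\alpha K$ designs. It returns a policy $\hat\pi\in\Pi$ and a number $\hat\epsilon$. For every instance and every $\epsilon$, with probability at least $1-\delta$:*

1. *$\Delta(\hat\pi)\le\hat\epsilon$;*
2. *if $T\ge C(\alpha+\alpha^{1/3}\log^2K)\,\rho_\epsilon\log(|\Pi|/\delta)$, then $\hat\epsilon\le\epsilon$.*

**Corollary 2.5.** *For $K\ge4$ and $B\ge1$,*

$$\frac{K}{1200B}\le\mathsf P(K,B)\le O\Big(\frac{K\log K}{B}+\log^3K\Big).$$

*For each fixed $\xi\in(0,1)$ and all $B\le K^{1-\xi}$, we have $\mathsf P(K,B)=\Theta(K/B)$.*

*Proof.* For the lower bound, let $\delta\to0$ in Theorem 2.3. For the upper bounds, note that $\alpha^{1/3}\log^2K\le\alpha+\log^3K$. Take $\alpha=\max\{2,CK\log_2K/B\}$ in general, and $\alpha=CK/(\xi B)\ge K^\xi$ for the second claim. Either choice uses at most $B$ designs. If the chosen $\alpha$ exceeds $K$, use instead the bound $\mathsf P(K,1)=O(K)$ from Section 3.1. ∎

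Thus a polylogarithmic price is attainable with $O(K\log K)$ designs, and it requires $K/\mathrm{polylog}(K)$ of them.

### 2.1 A PAC bound without the factor $\log(1/\epsilon)$

The certificate $\hat\epsilon$ turns the algorithm into one that decides for itself when to stop.

**Corollary 2.6.** *There is an algorithm that, with probability at least $1-\delta$, returns an $\epsilon$-good policy after*

$$O\Big(\rho_\epsilon\,\log^2K\,\log\frac{|\Pi|\log(3\rho_\epsilon)}{\delta}\Big)$$

*samples and $O(K\log K\log(3\rho_\epsilon))$ designs.*

*Proof.* For $i=1,2,\dots$, apply Theorem 2.4 with $\alpha=2$, confidence parameter $\delta/(2i^2)$, and the least budget that suffices when $\rho_\epsilon\le2^i$. Stop when $\hat\epsilon\le\epsilon$ or $2^i\ge2K/\epsilon^2$. With probability at least $1-\delta$, all runs meet their guarantees. The algorithm then stops correctly, no later than the first $i$ with $2^i\ge\rho_\epsilon$. ∎

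### 2.2 Inefficiency of few designs when the budget is unknown

The number of designs in Corollary 2.6 grows with $\rho_\epsilon$. Such growth cannot be avoided.

**Theorem 2.7.** *Fix $K\ge3$, $\delta\le1/16$ and $\epsilon$. There are $\nu$ and a class of $O(K\log(2/\epsilon))$ policies with the following property. Suppose that on every instance, with probability at least $1-\delta$, an algorithm stops within $10^{-4}K\rho_\epsilon\log(1/\delta)$ rounds and returns an $\epsilon$-good policy. Then on some instance its expected number of designs is at least*

$$\frac{\log(1/\epsilon)}{\log\big(100K^5\log(1/\delta)\big)}.$$

## 3 Optimal algorithms with few designs

The algorithm has a parameter $R\ge1$, which will be determined by the budget. Define

$$d(\pi,\pi')=\sqrt{\nu(\pi\ne\pi')/R},\qquad d_p(\pi,\pi')=\sqrt{v_p(\pi,\pi')/R}.$$

Both satisfy the triangle inequality, because $\nu(\pi\ne\pi')$ and $v_p$ are weighted $\ell_1$ distances between indicator vectors.

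For the analysis, fix $\epsilon$ with $\rho_\epsilon\le R$. Let $p^*$ attain $\rho_{\Pi,\epsilon}$, and put $\bar\Delta=\Delta\vee\epsilon$. Then

$$d(\pi,\pi_*)\le\bar\Delta(\pi),\qquad d(\pi,\pi')\le d_{p^*}(\pi,\pi')\le\bar\Delta(\pi)+\bar\Delta(\pi').\tag{1}$$

The algorithm itself never uses $\epsilon$. Its remaining parameters are

$$L=\log\frac{4|\Pi|}\delta,\qquad h=\max\Big\{1,\frac{\alpha L}K\Big\},\qquad S=\text{the power of two in }\Big[\frac{256L}h,\frac{512L}h\Big),$$

$$M=8KS^2,\qquad u_j=M^{-j},\qquad\beta=\alpha^{1/6},\qquad w=1+\lceil\log_\beta(KM^4)\rceil.$$

Since $1\le L/h\le K/\alpha$, we have $S=O(K/\alpha)$ and $w=O(\log_\alpha K)$.

### 3.1 A simple elimination step

The following is a version of the elimination step of [1, 2], with a median-of-means estimator.

**Filter$(\mathcal Y,p,\gamma,b)$.** Play $p$ for $b$ blocks of $\lceil4R/\gamma^2\rceil$ rounds each. For $\pi,\pi'\in\mathcal Y$, let $\hat G(\pi',\pi)$ be the median of the block averages of

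$$r_t\,\frac{\mathbf 1\{a_t=\pi'(c_t)\}-\mathbf 1\{a_t=\pi(c_t)\}}{p_{c_t,a_t}}.$$

Delete every $\pi$ for which some $\pi'$ has $\hat G(\pi',\pi)>\gamma d_p(\pi,\pi')$. If this would empty $\mathcal Y$, delete nothing.

We only call Filter when $d_p$ is finite on $\mathcal Y$. The call *succeeds* if every $\hat G(\pi',\pi)$ is within $\gamma d_p(\pi,\pi')$ of $V(\pi')-V(\pi)$.

**Lemma 3.1.** *Given the past, Filter fails with probability at most $|\mathcal Y|^2e^{-b/8}$. If it succeeds, every best policy of $\mathcal Y$ survives, and every survivor $\pi$ satisfies $V(\pi')-V(\pi)\le2\gamma d_p(\pi,\pi')$ for all $\pi'\in\mathcal Y$.*

*Proof.* Each summand is unbiased and has second moment at most $v_p=Rd_p^2$. By Chebyshev's inequality, a block is inaccurate with probability at most $1/4$. By Hoeffding's inequality, at least half of the blocks are inaccurate with probability at most $e^{-b/8}$. A union bound gives the first claim, and the deletion rule gives the second. ∎

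We use two special cases.

**Prune** filters $\Pi$ with the uniform design and $\gamma=1/2$. Here $d_p=\sqrt{2K}\,d$. On success, the surviving set $\Pi'$ contains $\pi_*$, and

$$|V(\pi)-V(\pi')|\le K\,d(\pi,\pi')\qquad\text{for all }\pi,\pi'\in\Pi'.\tag{2}$$

**Select$(\mathcal X)$**, for a set of at most $k$ policies, filters $\mathcal X$ with the uniform mixture of those policies and $\gamma=1/(6\sqrt{2k})$. It returns any survivor $x$. Here $d_p\le\sqrt{2k}\,d$. Put $g=\min_{\mathcal X}\bar\Delta$. On success, (1) gives $\bar\Delta(x)\le g+\frac13(\bar\Delta(x)+g)$, so

$$\bar\Delta(x)\le2\min_{\mathcal X}\bar\Delta.\tag{3}$$

The same computation with $\mathcal X=\Pi$, the uniform design and $k=K$ shows that $\mathsf P(K,1)=O(K)$.

Lemmas 3.2–3.5 are conditional on the success of Prune.

### 3.2 Improving a policy of unknown quality

Given $x\in\Pi'$, we want to reduce its gap by a factor polynomial in $K$, without knowing the size of that gap. The next routine works at all distances from $x$ at once.

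**Refine$(\mathcal Y,x)$**, for $\mathcal Y\subseteq\Pi'$. For $i=0,\dots,w-1$, put $\kappa_i=K\beta^{-i}$ and do the following.

1. Choose a design $p$ and the least $\theta\ge0$ such that
$$d_p(\pi,\pi')\le\theta+\kappa_i\big(d(\pi,x)+d(\pi',x)\big)\quad\text{for all surviving }\pi,\pi'.$$
2. Filter the surviving policies with $p$ and $\gamma=1/(8\beta)$.

Return any survivor $y$. Also return $\hat\epsilon=2\gamma\max d_p(\pi,\pi')$, computed for the last design and the policies that entered the last filter.

The least $\theta$ exists because the set of designs is compact in the product topology and $v_p$ is lower semicontinuous in $p$.

**Lemma 3.2.** *Let $g=\min_{\mathcal Y}\bar\Delta$. If all filters succeed, then*

$$\bar\Delta(y)\le3\big(g+M^{-4}\bar\Delta(x)\big),\qquad\hat\epsilon\le\tfrac32\big(g+M^{-4}\bar\Delta(x)\big).$$

### 3.3 Skipping scales with one pilot experiment

Repeating Refine would still cost designs at every scale $u_j$. Instead, we cross most scales by reusing one uniformly sampled *pilot* of $\lceil1920\alpha RL\rceil$ rounds. Let $\hat V(\pi)$ be the pilot average of $Kr_t\mathbf 1\{a_t=\pi(c_t)\}$.

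The pilot is only long enough to compare about $e^h$ policies at a given scale, so we restrict attention to policies with many close neighbors. Let $\mathcal B(x,u)$ be the closed $d$-ball in $\Pi'$. For each *level* $j\ge0$, put $\mu_j(y)=|\mathcal B(y,u_{j+3})|$. Build a net $\mathcal N_j$ by scanning $\Pi'$ in decreasing order of $\mu_j$ and keeping each policy whose distance from all previously kept ones exceeds $2u_{j+3}$. Define

$$\mathcal H_j(x,\eta)=\big\{y\in\mathcal N_j:\ d(y,x)\le2u_j,\ \ \mu_j(y)\ge e^{-\eta}|\mathcal B(x,5u_j)|\big\},$$

$$\mathcal Y(x,\eta)=\{x\}\cup\bigcup_{j\ge0}\big(\mathcal H_j(x,\eta)\setminus\mathcal B(x,2u_{j+3})\big).$$

The difficulty of a level is measured by

$$\lambda_j(x)=\log\frac{|\mathcal B(x,6u_j)|}{|\mathcal B(x,u_{j+3})|},\qquad\lambda_j=\lambda_j(\pi_*).$$

**Lemma 3.3.** *Let $x\in\Pi'$ and $\eta\ge0$.*

1. *We have $\sum_j\lambda_j(x)\le4L$.*
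2. *For $a\in\{4,5\}$, at most $e^\eta\lambda_j(x)$ policies $y\in\mathcal N_j$ satisfy both $2u_{j+3}<d(y,x)\le3u_j$ and $\mu_j(y)\ge e^{-\eta}|\mathcal B(x,au_j)|$. In particular, $|\mathcal Y(x,\eta)|\le1+4e^\eta L$.*
3. *There is a policy $y_j^\circ$, not depending on $x$ or $\eta$, with $d(y_j^\circ,\pi_*)\le2u_{j+3}$. It belongs to $\mathcal H_j(x,\eta)$ whenever $d(x,\pi_*)\le u_j$ and $\lambda_j\le\eta$.*

**Descend$(x,y)$** uses no new samples. If $x=y$, return $y$. Otherwise let $i$ be the largest level with $u_i\ge d(x,y)$, and set $z^i=y$. For $j=i,i+1,\dots$, let $z^{j+1}$ maximize $\hat V$ over $\mathcal H_j(z^j,h)$, or put $z^{j+1}=z^j$ if that set is empty. Since $\Pi'$ is finite, the sequence is eventually constant. Return its limit.

For the analysis, define the level of a policy by $\ell(\pi)=\max\{j\ge0:\bar\Delta(\pi)\le u_j\}$. Put $J=\ell(\pi_*)$, so that $u_{J+1}<\epsilon\le u_J$. For $j\le J-3$, let

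$$\mathcal D_j=\big\{y\in\mathcal N_j:\ u_{j+1}<d(y,\pi_*)\le3u_j,\ \ \mu_j(y)\ge e^{-h}|\mathcal B(\pi_*,4u_j)|\big\}.$$

Such a level is *misleading* if $\hat V(y)\ge\hat V(y_j^\circ)$ for some $y\in\mathcal D_j$. The *obstacles* are the level $J-2$ and the levels $j\le J-3$ that are misleading or have $\lambda_j>h$.

**Lemma 3.4.** *With probability at least $1-\delta/4$, there are at most $16L/h$ obstacles.*

A single level may be misleading with probability far above $\delta$. The lemma holds because comparisons at well-separated scales involve sets of contexts of very different probability, which makes their errors nearly uncorrelated.

The next lemma says that Refine followed by Descend reaches the next obstacle.

**Lemma 3.5.** *Suppose $j=\ell(x)\le J-3$ and $\lambda_j\le\eta$. Let $y$ be the output of a successful call to Refine$(\mathcal Y(x,\eta),x)$, and let $z$ be the output of Descend$(x,y)$. Then $\ell(y)\ge j+2$ and $\ell(z)\ge o-1$, where $o$ is the least obstacle that is at least $j-1$.*

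### 3.4 The full algorithm

Two difficulties remain. We do not know the numbers $\lambda_j$, and we cannot afford confidence $1-\delta$ in every stage. We therefore give stage $s$ an effort proportional to $\omega(s)$, the largest power of two dividing $s$. Each stage may also return to earlier outputs, which limits the damage done by an error.

**Algorithm 1.**

1. Run Prune, with failure probability at most $\delta/4$. Keeping the uniform design, collect the pilot from fresh rounds. Set $x_0=y_0=z_0$ to any policy in $\Pi'$.
2. For $s=1,\dots,S$, put $\eta_s=h\,\omega(s)$ and compute:
   - $x_s=\text{Select}\big(\{x_{s'},y_{s'},z_{s'}:\ s'\ge0,\ s-s'\in\{1,2,4,\dots\}\}\big)$, with $k=3(1+\log_2S)$;
   - $y_s=\text{Refine}(\mathcal Y(x_s,\eta_s),x_s)$;
   - $z_s=\text{Descend}(x_s,y_s)$.

   Use enough blocks that, given the past, the probability that any filter of stage $s$ fails is at most $e^{-16\eta_s}$.
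3. Return $(\hat\pi,\hat\epsilon)=\text{Refine}(\Pi',x_S)$, run with total failure probability at most $\delta/4$.

**Theorem 3.6.** *Algorithm 1 uses $O((K/\alpha)\log_\alpha K)$ designs and $O((\alpha+\alpha^{1/3}\log^2K)RL)$ samples. For every instance and every $\epsilon$, with probability at least $1-\delta$, it has $\Delta(\hat\pi)\le\hat\epsilon$ and, if $\rho_\epsilon\le R$, also $\hat\epsilon\le3\epsilon$.*

Theorem 2.4 follows by choosing $R$ so that the sample bound equals $T$, and applying Theorem 3.6 at accuracy $\epsilon/3$. If this choice gives $R<1$, return any policy together with $\hat\epsilon=1$.

## 4 Conclusion

With a known budget, the number of designs multiplied by the worst-case loss in sample complexity is of the order of the number of actions, up to logarithmic factors. With an unknown budget, the number of designs must grow with the accuracy.

Our results have several limitations. The algorithm needs $\nu$ and enumerates $\Pi$, whereas the main algorithm of [1] works with offline contexts and an optimization oracle. Powers of $\log K$ separate our bounds when $B=K^{1-o(1)}$. The lower bound uses $\epsilon=K^{-\Theta(B)}$, and it matches the upper bound when $\log(1/\delta)$ is at least of order $\log|\Pi|$. We have not proved that the loss $K/B$ is necessary at constant $\delta$.

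# Appendix

Section A proves the lower bounds. Section B analyzes the subroutines, and Section C analyzes Algorithm 1.

## A Proofs for results in Section 2

We use the standard change of measure (see [15]). Let $P,P'$ be laws of the interaction that differ only in their Bernoulli reward means $m_t,m_t'$. These means may depend on the past and on a hidden parameter with a common prior. Let $\zeta$ be a bounded stopping time, and let $A$ be an event determined by the hidden parameter and the history up to $\zeta$. The chain rule and data processing give

$$\mathbb E_P\sum_{t\le\zeta}\mathrm{kl}(m_t,m_t')\ \ge\ \mathrm{kl}(P(A),P'(A))\ \ge\ P(A)\log\frac1{P'(A)}-\log2.\tag{4}$$

All means below lie in $[1/4,3/4]$, where $\mathrm{kl}(m,m')\le6(m-m')^2$. In both constructions, the leftover probability goes to one extra context, on which all policies agree and all means are $1/2$.

### A.1 Proof of Theorem 2.3

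**The instances.** Let $k=2^q$ be the largest power of two with $2k\le K$, so that $k\ge2$ and $k>K/4$. Put $n=B+1$.

The contexts are the pairs $(j,i)$ with $1\le j\le n$ and $i\in\mathbb F_2^q$. Group $j$ has total probability $\nu_j=(2k)^{-j}$, spread evenly. The actions are the pairs $(a,\sigma)\in\mathbb F_2^q\times\{\pm1\}$, and any further actions have mean $1/2$.

Write $\chi_a(i)=(-1)^{\langle a,i\rangle}$. For $x,z\in(\mathbb F_2^q)^n$, with $x_0=z_0=0$, define

$$\pi_x(j,i)=(x_{j-1},\chi_{x_j}(i)),\qquad r_z\big((j,i),(a,\sigma)\big)=\tfrac12+g_j\,\sigma\chi_{z_j}(i)\,\mathbf 1\{a=z_{j-1}\}.$$

Here $g_j=\frac14\sqrt{\nu_n/\nu_j}$, so that $\nu_jg_j^2=1/R_0$ with $R_0=16/\nu_n$. Take $\Pi=\{\pi_x\}$ and $\epsilon=\nu_n/8$.

By orthogonality of the characters, under $r_z$ we have

$$V(\pi_x)=\tfrac12+\sum_j\nu_jg_j\mathbf 1\{x_{j-1}=z_{j-1},\ x_j=z_j\}.$$

If $x$ first differs from $z$ at coordinate $j$, then $\Delta(\pi_x)\ge\nu_jg_j>\epsilon$. So $\pi_z$ is the only $\epsilon$-good policy.

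Consider the design that, in each group $j$, gives probability $1/4$ to each of the two actions $(z_{j-1},\pm1)$ and spreads the remaining half over all $2k$ actions. For $x$ as above,

$$v_p(\pi_x,\pi_z)\le8\nu_j+(4+4k)\sum_{j'>j}\nu_{j'}\le12\nu_j.$$

Hence $\rho_\epsilon\le\bar\rho:=12R_0$.

**An environment that reveals one group per design.** Let $P'$ be the law of the interaction with $r_z$, for uniform $z$. Define $P$ in the same way, except that while the $b$-th design is in force, all rewards in groups $j>b$ have mean $1/2$.

Under $P$, everything up to and including the choice of design $b+1$ depends on $z$ only through $z_1,\dots,z_b$. In particular, the output is independent of $z_n$. The event $A=\{\hat\pi\ne\pi_z\}$ therefore has $P(A)\ge1/2$, while $P'(A)\le\delta$.

In group $j$, the two laws differ only when one of the first $j-1$ designs plays an action $(z_{j-1},\pm1)$. This never happens for $j=1$. For $j\ge2$, we bound the expected number of such rounds under $P$.

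- The rounds of designs $1,\dots,j-2$ are independent of $z_{j-1}$. They contribute at most $T\nu_j/k$.
- Design $j-1$ is chosen independently of $z_{j-1}$. Its probability of producing such a round therefore has mean at most $\nu_j/k$. Its duration may depend on $z_{j-1}$ but is at most $T$, so it also contributes at most $T\nu_j/k$.

Summing over $j=2,\dots,n$ and applying (4) gives

$$\frac{12BT}{kR_0}\ge\frac12\log\frac1{4\delta}.$$

Substituting $k>K/4$ and $R_0=\bar\rho/12$ completes the proof. ∎

### A.2 Proof of Theorem 2.7

**The instances.** Put $k=K-1$, $\Lambda=\log(1/\delta)$ and $H=100K^4\Lambda$. Let $n$ be the largest integer with $(KH)^{-n/2}>\epsilon$. It suffices to show that the expected number of designs is at least $(n+1)/2$, so we may assume $n\ge2$.

Context $j\in\{1,\dots,n\}$ has probability $\nu_j=K^{-j}$, and the actions are $0,\dots,k$. Policy $\pi_0$ always plays $0$. For $a\ge1$, policy $\pi_{j,a}$ plays $a$ on context $j$ and $0$ elsewhere. This is a variant of the class used in [1] to study low-regret algorithms.

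Put $g_j=(K/H)^{j/2}$, so that $\nu_jg_j^2=H^{-j}$ and $\nu_jg_j>\epsilon$. For $z\in\{1,\dots,k\}^n$, let

$$r_z(j,0)=\tfrac12,\qquad r_z(j,z_j)=\tfrac12-g_j,\qquad r_z(j,a)=\tfrac12-\sqrt k\,g_j\quad\text{otherwise}.$$

Let $r_z^j$ agree with $r_z$ except that $r_z^j(j,z_j)=\frac12+g_j$. The only $\epsilon$-good policy is $\pi_0$ under $r_z$, and it is $\pi_{j,z_j}$ under $r_z^j$.

We claim that $\rho_\epsilon\le16H^j$ under $r_z^j$. On each context $i$, give probability $1/4$ to each of $0$ and $z_i$, and spread the remaining half over $1,\dots,k$. Then $v_p(\pi_*,\pi_0)\le8\nu_j$, and every gap is at least $\nu_jg_j$. Now consider any $\pi=\pi_{i,a}\ne\pi_*$.

- If $i\le j$, then $v_p(\pi_0,\pi)\le8H^i(V(\pi_0)-V(\pi))^2\le8H^j\Delta(\pi)^2$.
- If $i>j$, then $v_p(\pi_0,\pi)\le4K\nu_i\le4\nu_j$.

The claim follows from the triangle inequality for $v_p$. So under $r_z^j$, with probability at least $1-\delta$, the algorithm returns $\pi_{j,z_j}$ by round $T_j=\lfloor16\cdot10^{-4}KH^j\Lambda\rfloor$.

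**Every time window needs a change.** Let $P$ be the law under $r_z$ for uniform $z$. After the algorithm stops, imagine that it keeps its last design. Fix $2\le j\le n$. Let $E$ be the event that no change occurs in the rounds $(T_{j-1},T_j]$, and suppose that $P(E)>1/2$.

Let $\zeta$ be the round just before the first change after $T_{j-1}$, capped at $T_j$. This is a stopping time, since each design is chosen before its round. Let $A$ be the event that $E$ holds and the algorithm has not returned $\pi_{j,z_j}$ by round $T_j$. Then $P(A)\ge7/16$, while $A$ has probability at most $\delta$ under $r_z^j$.

Let $U$ count the plays of $z_j$ on context $j$ up to time $\zeta$. By (4),

$$24g_j^2\,\mathbb E_PU\ge\tfrac7{16}\Lambda-\log2\ge\tfrac3{16}\Lambda.\tag{5}$$

Let $p$ be the design in round $T_{j-1}$. If action $z_j$ had the same mean as the other nonzero actions on context $j$, then $p$ would be independent of $z_j$, and $p_{j,z_j}$ would have mean at most $1/k$. Up to round $T_{j-1}$, the divergence from $P$ to this modified law is at most $6KT_{j-1}H^{-j}\le K^{-2}$. Pinsker's inequality gives $\mathbb E_P\,p_{j,z_j}\le1/k+1/K\le2.5/K$. Hence

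$$\mathbb E_PU\le\nu_j\big(T_{j-1}+2.5\,T_j/K\big)\le3\nu_jT_j/K.$$

The left side of (5) is then at most $0.12\Lambda$, a contradiction.

Thus each of the $n-1$ windows contains a change with probability at least $1/2$. For some $z$, the expected number of designs is at least $(n+1)/2$. ∎

## B Proofs for the subroutines

### B.1 Proof of Lemma 3.2

Let $y^\star$ be a best policy of $\mathcal Y$, and put $D=d(y^\star,x)$. By Lemma 3.1, $y^\star$ is never deleted. We show by induction that every policy entering filter $i$ satisfies

$$\bar\Delta(\pi)\le2g+\kappa_i\big(d(\pi,x)+D\big).\tag{6}$$

For $i=0$, this follows from (2). Given (6), inequality (1) shows that $p^*$ is feasible with $\theta=4g+2\kappa_iD$, so the chosen $\theta$ is no larger. By Lemma 3.1, each survivor has

$$\bar\Delta(\pi)\le g+2\gamma\big(4g+3\kappa_iD+\kappa_id(\pi,x)\big)\le2g+\kappa_{i+1}\big(d(\pi,x)+D\big).$$

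This completes the induction.

Now put $\kappa=\kappa_{w-1}\le M^{-4}\le1/4$. By (1), we have $D\le g+\bar\Delta(x)$ and $d(\pi,x)\le\bar\Delta(\pi)+\bar\Delta(x)$. Substituting these into (6) and rearranging gives $\bar\Delta(\pi)\le3g+3\kappa\bar\Delta(x)$ for every policy entering the last filter. This proves the first claim.

For those policies we also get

$$\kappa D\le\tfrac14g+\kappa\bar\Delta(x),\qquad\kappa d(\pi,x)\le\tfrac34g+\tfrac74\kappa\bar\Delta(x).$$

The last design therefore has $d_p\le6g+6\kappa\bar\Delta(x)$ on them. Since $2\gamma\le1/4$, the second claim follows. ∎

### B.2 Proof of Lemma 3.3

For part 1, let $f(j)=\log|\mathcal B(x,u_j)|$. This function is nonincreasing and takes values in $[0,L]$. Since $\lambda_j(x)\le f(j-1)-f(j+3)$, the sum telescopes to at most $4L$.

For part 2, the balls $\mathcal B(y,u_{j+3})$ around the policies in question are disjoint and lie in $\mathcal B(x,au_j)\setminus\mathcal B(x,u_{j+3})$. Their number is therefore at most

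$$e^\eta\Big(1-\frac{|\mathcal B(x,u_{j+3})|}{|\mathcal B(x,au_j)|}\Big)\le e^\eta\lambda_j(x).$$

For part 3, the greedy construction gives a policy $y_j^\circ\in\mathcal N_j$ within $2u_{j+3}$ of $\pi_*$ with $\mu_j(y_j^\circ)\ge\mu_j(\pi_*)$. Under the stated conditions, $d(y_j^\circ,x)\le2u_j$ and

$$\mu_j(\pi_*)\ge e^{-\eta}|\mathcal B(\pi_*,6u_j)|\ge e^{-\eta}|\mathcal B(x,5u_j)|.\qquad∎$$

### B.3 Proof of Lemma 3.4

By Lemma 3.3, at most $4L/h$ levels have $\lambda_j>h$, and $\sum_j|\mathcal D_j|\le4e^hL$. It suffices to show that at most $11L/h$ levels are misleading. If $h=1$, this is immediate from the last bound. So assume $h=\alpha L/K>1$. The pilot then has at least $1920KRh$ rounds, and it is independent of $\Pi'$ and of the nets.

Put $k=\lceil L/h\rceil$. Fix levels $j_1<\dots<j_k$ of the same parity and policies $y_i\in\mathcal D_{j_i}$. Write $\sigma_i=d(y_i,\pi_*)$. We record three facts.

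- Since the levels differ by at least two, $\sigma_{i+1}\le\sigma_i/2$.
- Since $\sigma_i>\epsilon$, inequality (1) gives $\Delta(y_i)\ge\sigma_i$. Rewards are bounded, so $\Delta(y_i)\le\nu(y_i\ne\pi_*)=R\sigma_i^2$. Hence $\sigma_i\ge1/R$.
- By (2), $\Delta(y_{j_i}^\circ)\le2Ku_{j_i+3}\le\sigma_i/2$. Also $d(y_i,y_{j_i}^\circ)\le2\sigma_i$.

For one pilot round $t$, define

$$X_i=Kr_t\big(\mathbf 1\{a_t=y_{j_i}^\circ(c_t)\}-\mathbf 1\{a_t=y_i(c_t)\}\big),\qquad Z=\sum_{i=1}^k\frac{X_i}{\sigma_i}.$$

Then $\mathbb EZ\ge k/2$ and $|Z|\le2KR$. Moreover $\mathbb P(X_i\ne0)\le8R\sigma_i^2/K$, so $\mathbb E|X_iX_{i'}|\le8KR\min(\sigma_i,\sigma_{i'})^2$. It follows that

$$\mathbb EZ^2\le8KR\sum_{i,i'}2^{-|i-i'|}\le24KRk.$$

Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E\exp\Big(-\frac Z{96KR}\Big)\le\exp\Big(-\frac k{384KR}\Big).$$

If $\hat V(y_i)\ge\hat V(y_{j_i}^\circ)$ for all $i$, then the sum of $Z$ over the pilot is nonpositive. By Markov's inequality, this has probability at most $e^{-5kh}$.

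The number of ways to choose the $k$ pairs $(j_i,y_i)$ is at most $(4e^{h+1}L/k)^k\le e^{4kh}$. So, except with probability $e^{-kh}\le\delta/4$, each parity has fewer than $k$ misleading levels. Finally, $2k\le4L/h$. ∎

### B.4 Proof of Lemma 3.5

We have $d(x,\pi_*)\le u_j$, $\Delta(x)>u_{j+1}$ and $\bar\Delta(y_j^\circ)\le2Ku_{j+3}$. By (2), the last two imply $d(x,y_j^\circ)>2u_{j+3}$. So Lemma 3.3 gives $y_j^\circ\in\mathcal Y(x,\eta)$, and Lemma 3.2 gives

$$\bar\Delta(y)\le(6K+3)u_{j+3}\le u_{j+2}.$$

This is the first claim.

By (1) and (2), we have $u_{j+2}<d(x,y)\le2u_j$. Descend therefore starts at a level $i\in[j-1,j+1]$, and $d(z^i,\pi_*)\le u_i$. Let $o'\ge o$ be the first obstacle that is at least $i$. It exists because $i\le J-2$.

Suppose that $i\le t<o'$ and $d(z^t,\pi_*)\le u_t$. Then $y_t^\circ\in\mathcal H_t(z^t,h)$, because $\lambda_t\le h$. Any member of $\mathcal H_t(z^t,h)$ farther than $u_{t+1}$ from $\pi_*$ lies in $\mathcal D_t$, because $\mathcal B(z^t,5u_t)\supseteq\mathcal B(\pi_*,4u_t)$. Since $t$ is not misleading, no such member is chosen. Thus $d(z^{t+1},\pi_*)\le u_{t+1}$.

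By induction, $d(z^{o'},\pi_*)\le u_{o'}$. The remaining moves have total length at most $2\sum_{t\ge o'}u_t\le3u_{o'}$. By (2), $\bar\Delta(z)\le4Ku_{o'}\le u_{o'-1}$. ∎

## C Proof of Theorem 3.6

**Cost.** The algorithm uses at most $1+S(w+1)+w$ designs. Prune and the pilot take $O(\alpha RL)$ rounds.

By Lemmas 3.1 and 3.3, and because $L\le hS$, it suffices to use $b_s=O(\eta_s+\log K)$ blocks per filter in stage $s$. Since $\sum_{s\le S}\omega(s)\le S(1+\log_2S)$, we get $\sum_sb_s=O(L\log K)$.

A block has $O(R\log K)$ rounds in Select and $O(\alpha^{1/3}R)$ rounds in each of the $w=O(\log K)$ filters of Refine. The stages therefore take $O(\alpha^{1/3}RL\log^2K)$ rounds in total. The final call needs $O(L+\log w)$ blocks per filter and obeys the same bound. All these lengths can be fixed in advance.

**The certificate.** If Prune and the final Refine succeed, then $\pi_*$ enters the last filter, and Lemma 3.1 gives $\Delta(\hat\pi)\le\hat\epsilon$. This does not use the condition $\rho_\epsilon\le R$, which we assume from now on.

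**Failed stages.** A stage fails if one of its filters fails. Let $F$ be the sum of $\omega(s)$ over the failed stages. Conditioning stage by stage gives $\mathbb Ee^{16hF}\le2^S$, so

$$\mathbb P(F\ge S/8)\le e^{-hS}\le\delta/4.$$

With probability at least $1-\delta$, then, Prune and the final Refine succeed, the conclusion of Lemma 3.4 holds, and $F<S/8$. We work on this event.

Say that a failed stage $s$ *spoils* the integers in the open dyadic interval $(s-\omega(s),s+\omega(s))$. Call the remaining stages in $\{0,\dots,S\}$ *clean*. Clean stages do not fail. Stage $S$ does not fail, because $\omega(S)=S>F$, so every spoiled interval lies in $(0,S)$. Thus $0$ and $S$ are clean, and at least $3S/4-1$ stages in $[1,S)$ are clean.

Let $s_1<s_2$ be clean, and split $[s_1,s_2]$ into its maximal dyadic intervals. There are at most two of each length and at most $2\log_2S$ in all. *All their endpoints are clean.* Indeed, a spoiled interval that meets $[s_1,s_2]$ contains neither $s_1$ nor $s_2$. Being dyadic, it then lies inside a single piece.

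Applying (3) along these endpoints gives

$$\bar\Delta(x_{s_2})\le S^2\min\{\bar\Delta(x_{s_1}),\bar\Delta(y_{s_1}),\bar\Delta(z_{s_1})\}.$$

For a clean stage $s\ge1$, let the *record* $m(s)$ be the highest level of any output of an earlier clean stage. The record is nondecreasing. Since $S^2\le M$,

$$\ell(x_s)\ge m(s)-1.\tag{7}$$

Suppose, for a contradiction, that $m(S)\le J-3$. Then $\ell(x_s)\le J-3$ for every clean stage $s<S$. We count the clean stages in $[1,S)$ in two steps.

**No record lasts long.** Let $s_1$ and $s_2$ be the first and last of these stages with record $m$. A clean stage $s\in[s_1,s_2)$ does not raise the record. By (7), it has $\ell(x_s)\in\{m-1,m\}$. Lemma 3.5 then forces

$$h\,\omega(s)<\lambda_{m-1}+\lambda_m,$$

where we set $\lambda_{-1}=0$.

If $s_1<s_2$, the longest dyadic piece of $[s_1,s_2]$ has length at least $(s_2-s_1)/4$. Its left endpoint is clean and is divisible by that length. Hence at most $1+4(\lambda_{m-1}+\lambda_m)/h$ of our stages have record $m$.

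**Few records occur.** For a record value $m$, let $o(m)$ be the least obstacle that is at least $m-2$. We claim that a clean stage with record $m$ produces an output of level at least $o(m)-1$.

Put $j=\ell(x_s)\ge m-1$. If $j\ge o(m)$, then $x_s$ is such an output. Otherwise $j$ is not an obstacle, so $\lambda_j\le h\le\eta_s$. Lemma 3.5 then shows that $z_s$ is such an output.

Consequently, among the record values with $o(m)=o$, all but the first lie in $[o-1,o+2]$. There are at most five record values per obstacle, and so at most $80L/h$ in total.

**Finishing the proof.** By the two counts and Lemma 3.3, the number of clean stages in $[1,S)$ is at most

$$\frac{80L}h+\frac8h\sum_j\lambda_j\le\frac{112L}h.$$

But this number is at least $3S/4-1\ge191L/h$, a contradiction.

Therefore $m(S)\ge J-2$. By (7), $\bar\Delta(x_S)\le u_{J-3}<M^4\epsilon$. In the final call to Refine we have $g=\epsilon$, so Lemma 3.2 gives $\hat\epsilon\le3\epsilon$. ∎
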